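# Type II chain graph models for categorical data: Disconnected models on large tables

Claude

*Autonomous unpublished manuscript*

Chain Graph Models of type II (GMs II) for categorical variables may be singular, and Nicolussi and Colombi described a subclass with a smooth parametrization. We show that no continuous parametrization with a connected parameter set can cover all GMs II, even if smoothness and identifiability are given up. There is a chain graph with five vertices such that every finite simplicial complex is a retract of its set of strictly positive distributions, for suitably large numbers of levels. In particular, this set can be disconnected. Every other chain graph with at most five vertices has a contractible model. So does every chain graph with chordal components, whereas every connected non-chordal graph is a chain component of some disconnected GM II. The largest number of connected components of a GM II for $q$ binary variables is $2^{\Theta(2^q)}$. The tables used in the construction are very large.

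*Keywords:* categorical variables; Chain Graph Models; conditional independence models; connectedness; Hadamard product; parametrization

## 1. Introduction

Chain Graph Models describe symmetric and directional relationships in a single graph. Under the Markov property of [1], called type II in [7], the responses in a chain component follow a graphical log-linear model, while the effects of the explanatory variables are read from marginal distributions. To fit such a model, one usually starts by writing it as the image of a parameter set.

Drton [7] showed that GMs II for categorical data may have singular points. Nicolussi and Colombi [13], building on [4,14], parametrized a subclass by marginal log-linear models. A singular point is a local obstacle, and it does not rule out a useful parametrization: latent class models are singular, yet they are images of convex sets. It is thus natural to ask whether the construction of [13] could be extended to all GMs II by accepting non-smooth or non-identifiable parameters.

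We prove that it cannot, because of a global obstacle. Although the strictly positive distributions of the models in [13] form contractible sets, those of a general GM II may form a disconnected set. On large tables, one graph with five vertices gives models that have any prescribed finite complex as a retract. We also determine the smallest graph for which this happens, the undirected components that allow it, and the growth of the number of connected components.

To our knowledge, no disconnected GM II has been described before. The analogous question for Gaussian double Markovian models is raised in [5], Conjecture 4.5, and is not treated here. The closest earlier results concern the nonnegative factorizations of a *fixed* matrix, which may form a disconnected set [12] and are universal [15] in the sense of Mnëv [11]. In a GM II no probability is fixed, so the main task is to prevent the matrices themselves from moving. We borrow the description of a marginal table as a Hadamard product from [6]. Infinitesimal rigidity was applied to factorizations of a fixed matrix in [8].

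The paper has the following structure. Section 2 recalls the models. Section 3 gives conditions for contractibility, Section 4 states the main results, and Section 5 discusses parametrization and testing. The proofs of the theorems are in the appendices.

## 2. Graphical models of type II

### 2.1. Markov properties

Let $G$ be a chain graph with ordered components $T_1,\dots,T_s$. Each vertex $v$ represents a variable with $d_v\ge2$ levels. As in [13], $\mathrm{pa}$, $\mathrm{ch}$ and $\mathrm{nb}$ denote parents, children and neighbours, $\mathrm{Nb}(K)=K\cup\mathrm{nb}(K)$, and $\mathrm{pa}_D(T)$ is the union of the components containing a parent of $T$. An undirected graph is *chordal* if it has no chordless cycle of length at least four.

The GM II is the set $\mathbf P(G)$ of strictly positive distributions such that, for every component $T=T_i$ and every $K\subseteq T$,

$$
\begin{aligned}
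&\text{(C1)} && T\perp (T_1\cup\dots\cup T_{i-1})\setminus \mathrm{pa}_D(T)\mid \mathrm{pa}_D(T),\\
&\text{(C2a)} && K\perp T\setminus \mathrm{Nb}(K)\mid \mathrm{pa}_D(T)\cup \mathrm{nb}(K),\\
&\text{(C3b)} && K\perp \mathrm{pa}_D(T)\setminus \mathrm{pa}(K)\mid \mathrm{pa}(K).
\end{aligned}
$$

Condition (C1) says that the distribution is the product of the conditional distributions of the components. For a component $T$, let $p_y$ be its conditional distribution given the configuration $y$ of $\mathrm{pa}_D(T)$. The other two conditions are equivalent to the following:

(a) every $p_y$ is a product of positive functions on complete subsets of $T$;

(b) for every $u\in\mathrm{pa}_D(T)$, the marginal of $p_y$ on $T\setminus\mathrm{ch}(u)$ does not depend on $y_u$.

The first equivalence is the Hammersley–Clifford theorem [9]. The second follows by changing the coordinates of $y$ one at a time; compare Theorem 3.2 of [13]. Hence $\mathbf P(G)$ is homeomorphic to the product of the sets $\mathbf P_T$ of families $(p_y)$ satisfying (a) and (b).

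### 2.2. Topological notions

All sets carry the Euclidean topology. A space is *contractible* if its identity map is homotopic to a constant. We call $\Delta$ a *retract* of $P$ if there are continuous maps $\sigma:\Delta\to P$ and $\rho:P\to\Delta$ with $\rho\circ\sigma$ the identity. In that case $P$ has at least as many connected components as $\Delta$, and each homology group of $\Delta$ is a direct summand of the corresponding group of $P$. Simplicial complexes are non-empty and are identified with their geometric realizations.

## 3. Contractible GMs II

We begin with two situations in which the model has trivial topology.

**Theorem 3.1.** *The model $\mathbf P(G)$ is contractible, for all numbers of levels, if every chain component $T$ satisfies one of the following conditions:*

(i) *the undirected graph on $T$ is chordal;*

(ii) *for every $u\in\mathrm{pa}_D(T)$, each connected component of $\mathrm{ch}(u)\cap T$ has a complete set of neighbours.*

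*Condition* (ii) *holds for every graph covered by Theorem 4.1 of* [13].

The proof is in Appendix A. The singular example of [7] satisfies (i), so singular models may well be contractible.

**Remark 1.** Theorem 4.2 of [13] states that all GMs II outside the subclass of that paper are non-smooth. We do not use this statement, which needs correction. The path $1-2-3-4-5$ with arcs $u\to4$ and $u\to5$ lies outside the subclass, but its model is the smooth DAG model $p(x_u)p(x_1)p(x_2|x_1)p(x_3|x_2)p(x_4|x_3,x_u)p(x_5|x_4,x_u)$.

## 4. Disconnected GMs II

The following configuration violates both conditions of Theorem 3.1.

**Definition 1.** *A split cycle consists of a chordless cycle $Z$ in a chain component $T$, two non-adjacent vertices $A,B\in Z$, and a vertex $U$ with $\mathrm{ch}(U)\cap T=Z\setminus\{A,B\}$.*

**Example 1.** Let $G_5$ consist of the cycle $A-C-B-D-A$ and the arcs $U\to C$ and $U\to D$. Its model is defined by
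$$A\perp B\mid C,D,U;\qquad C\perp D\mid A,B,U;\qquad U\perp A,B.$$

**Theorem 4.1.** *For every finite simplicial complex $\Delta$ there is an $m_0$ such that, for every $m\ge m_0$, there is an $L$ with the following property. Let $G$ be a chain graph with a split cycle, let $h\ge1$, and suppose that*
$$d_v=m\ \text{ for all } v\in Z\setminus\{A,B\},\qquad d_A\ge L,\qquad d_B\ge L+h .$$
*Then the Cartesian power $\Delta^h$ is a retract of $\mathbf P(G)$.*

The other variables may have any numbers of levels; in particular $U$ may be binary. Taking two points for $\Delta$ gives at least $2^h$ connected components.

**Example 2 (Continuation of Example 1).** Given $U=y$, the table of $A$ and $B$ is an entrywise product $F_y\circ H_y$ of two positive matrices of rank at most $m$, obtained by summing over $C$ and over $D$. The independence $U\perp A,B$ requires $F_0\circ H_0=F_1\circ H_1$. Appendix B constructs a solution of this equation that is isolated, up to rescaling rows and columns. Each additional level of $B$ adds one column to the four matrices, and the admissible columns contain $\Delta$ as a retract.

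The next theorem shows that neither the chordality condition nor the number five can be improved.

**Theorem 4.2.** (i) *A connected undirected graph is chordal if and only if every chain graph obtained from it by adding one vertex $U$, and some arcs leaving $U$, has a connected model for all numbers of levels.*

(ii) *Up to isomorphism, $G_5$ is the only chain graph with at most five vertices whose model fails to be contractible for some numbers of levels.*

Disconnected models also occur when all variables are binary, and the number of components is then as large as possible, up to a constant in the exponent.

**Theorem 4.3.** *A GM II on a table with $\nu$ cells has at most $9^\nu$ connected components. There is a $c>0$ such that, for all sufficiently large $q$, some GM II for $q$ binary variables has at least $2^{c\nu}$ connected components, where $\nu=2^q$.*

The three theorems are proved in Appendix C.

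## 5. Consequences for parametrization and testing

Let $\mathbf P^\circ$ be the connected component of $\mathbf P(G)$ containing the uniform distribution. By Theorem 3.1, it contains every submodel of $\mathbf P(G)$ that belongs to the subclass of [13]. It also contains every distribution reached from the uniform one by a continuous path in the model.

**Corollary 5.1.** *Let $G$ and the numbers of levels be as in Theorem 4.1, with $\Delta$ consisting of two points.*

(i) *The domain of any continuous map onto $\mathbf P(G)$ has at least $2^h$ connected components.*

(ii) *There are $p\in\mathbf P(G)$ and $c>0$ such that, for a sample of size $n$ from $p$, with probability tending to one, the deviance of every fitted distribution in $\mathbf P^\circ$ is at least $cn$.*

Part (i) holds because continuous maps preserve connectedness. For (ii), take $p\notin\mathbf P^\circ$. Components are closed, so the $\ell_1$ distance $\delta$ from $p$ to $\mathbf P^\circ$ is positive. By Pinsker's inequality and the law of large numbers, all these deviances are at least $n\delta^2/4$ with probability tending to one. A fitting procedure confined to $\mathbf P^\circ$ therefore rejects a true model.

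These results are existence statements. Our estimates require $m>10^{18}$, and we do not know the smallest table on which $\mathbf P(G_5)$ is disconnected. We also do not classify all the larger graphs that lie between Theorems 3.1 and 4.1.

## Appendix A

### Proof of Theorem 3.1

It suffices to contract each $\mathbf P_T$.

Assume (i). A chordal graph has a vertex $v$ with $\mathrm{nb}(v)$ complete [9]. Then $p_y=p_y(x_{T\setminus v})\,p_y(x_v|x_{\mathrm{nb}(v)})$, and the first factor satisfies (a) on $T\setminus v$. The homotopy
$$p_y^t=(1-t)\,p_y+t\,p_y(x_{T\setminus v})/d_v,\qquad 0\le t\le1,$$
changes only the second factor, so it preserves (a). It preserves (b) by linearity. It deforms $\mathbf P_T$ onto a copy of the corresponding set for the chordal graph on $T\setminus v$, and we conclude by induction.

Assume (ii). Summing $p_y$ over a connected component of $\mathrm{ch}(u)\cap T$ produces a factor on a complete set. Hence the marginal on $T\setminus\mathrm{ch}(u)$ satisfies (a) for the induced subgraph; this is the collapsibility property of [2].

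For any undirected graph, the map sending a distribution that satisfies (a) to its marginals on the complete sets is a homeomorphism onto a convex set. This is the mean value parametrization of a regular exponential family [3]. So (b) holds if and only if the marginals on complete subsets of $T\setminus\mathrm{ch}(u)$ do not depend on $y_u$. These are linear conditions on the mean values, and $\mathbf P_T$ is homeomorphic to a non-empty convex set.

Finally, Theorem 4.1 of [13] assumes that $\mathrm{pa}(v)\subseteq\mathrm{pa}(K)$ whenever $v\in T$ has a non-complete set of neighbours and $K\subseteq T$ is a non-complete set meeting $\mathrm{nb}(v)$. If (ii) fails, there is a chordless path with non-adjacent ends whose inner vertices, but not its ends, are children of some $u$. Its first inner vertex $v$ and the set $K$ of its two ends violate the assumption. □

## Appendix B

### A rigid pair of reciprocal matrices

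For $x>-1$ put $x^*=-x/(1+x)$, so that $(1+x)(1+x^*)=1$. If $x\ne0$, then $x$ and $x^*$ have opposite signs and $x+x^*>0$. The operation $*$ is applied to vectors coordinatewise. For a set $a$ of indices, write $\alpha(a)=\sum_{v\in a}\alpha_v$ and

$$E_a(\alpha)=(1+\alpha(a))(1+\alpha^*(a))-1=\sum_{v,w\in a,\ v\ne w}\alpha_v\alpha_w^*. \tag{B.1}$$

Thus $E_a(\alpha^*)=E_a(\alpha)$, and $E_a(\alpha)=0$ if $\alpha$ has at most one non-zero coordinate in $a$. For $|a|=2$ the converse holds too, since both terms of (B.1) have the same sign.

We first find a system of such equations with a small isolated solution.

**Lemma 1.** *For every large $N$ there are a set $S$ of $k=12N+20$ indices, a family $\mathcal S$ of subsets of $S$, and a vector $s\in\mathbb R^S$ such that:*

1. *$E_a(s)=0$ for all $a\in\mathcal S$, and the Jacobian of these equations at $s$ has trivial kernel;*
2. *$0<|s_i|\le3N^{-3/2}$ for all $i$, and $s_{i_1}=s_{i_2}$ for two indices $i_1\ne i_2$;*
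3. *$s(S)^2\ne s^*(S)^2$.*

**Proof.** A *link of order $r$* consists of an input index and $2r+2$ output indices. It contributes to $\mathcal S$ the sets formed by the input and all outputs but one. If the input has value $y$ and all outputs have value $x$, each of its equations reads

$$-\frac{(2r+1)\,x\,\big[x(2r+(2r+1)y)+y(2+y)\big]}{(1+x)(1+y)}=0. \tag{B.2}$$

For small $y\ne0$, let $x$ be the zero of the square bracket. In the coordinate $\omega=1+2/y$, the map $y\mapsto x$ becomes
$$\varphi_r(\omega)=-r\omega+(r+1)/\omega .$$
The $x$-derivative of (B.2) is non-zero at this point. By symmetry, each equation of the link has the same non-zero derivative in each of its outputs. The linearized equations therefore force all output increments to be equal, and to be given by the derivative of $y\mapsto x$.

Starting from a single index, form two chains of four links, of orders
$$(1,\ N+2,\ N-1,\ N-1)\qquad\text{and}\qquad(N-2,\ N+1,\ N+1,\ 1).$$
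In each chain, an output of one link is the input of the next. Identify one final output of the first chain with one of the second. This gives $12N+20$ indices.

Let $\Phi_1,\Phi_2$ be the two compositions of the maps $\varphi_r$. Put $\omega=N^{3/2}\zeta$, with $\zeta$ in a small complex disc around $2^{-1/2}$. Uniformly in this disc,
$$
\begin{aligned}
\Phi_1(\omega)&=(N^3-3N+2)\,\omega\,\big(1-3\omega^{-2}+O(N^{-4})\big),\\
\Phi_2(\omega)&=(N^3-3N-2)\,\omega\,\big(1-\omega^{-2}+O(N^{-4})\big).
\end{aligned}
$$
Hence $N^3(\Phi_1/\Phi_2-1)$ converges uniformly to $4-2\zeta^{-2}$. The functions are holomorphic, and real for real $\zeta$. So for large $N$ there is a real $\omega\sim N^{3/2}/\sqrt2$ with $\Phi_1(\omega)=\Phi_2(\omega)$ and $\Phi_1'(\omega)\ne\Phi_2'(\omega)$.

Let $s$ be the resulting solution, with initial value $y=2/(\omega-1)>0$. In the linearized system, the two chains must give the same increment at the identified output. This forces the initial increment, and then all others, to vanish, proving 1. All values are non-zero and at most $(1+o(1))y$ in modulus, which gives 2.

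The initial index, the first two links of the first chain and the first link of the second contribute asymptotically $y$, $-4y$, $2y$ and $-2y$ to $s(S)$. The other links contribute $o(y)$. Thus $s(S)<0$, while $s(S)+s^*(S)>0$, and 3 follows. □

Property 1 also holds for $s^*$, since $*$ is a diffeomorphism preserving (B.1).

### The construction

Fix $\Delta$, with vertex set $W$. After barycentric subdivision, we may assume that any set of pairwise adjacent vertices is a face. Given a large $m$, let $n$ be the least integer with $\binom n2\ge m-1$, and put
$$N=\lfloor n/400\rfloor,\qquad k=12N+20,\qquad \kappa=6k,\qquad \varepsilon=4N^{-3/2}.$$
Choose $m_0$ so large that, for $m\ge m_0$, Lemmas 1 and 2 apply and
$$n>4\kappa+9,\qquad 2\varepsilon n<1,\qquad |W|\le k.$$

We use an auxiliary graph on $\mathbb Z_n$, whose vertices are called *sites*. From the complete graph delete $\binom n2-(m-1)<n$ edges of the form $\{g,g+\kappa+1\}$. The remaining set $\mathcal E$ has $m-1$ edges. Choose a matching $M\subset\mathcal E$ of size $k+|W|$, and identify it with the disjoint union of $S$ and $W$.

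The sites $0$ and $1$ carry three *copies* of $S$, and every other site carries two. Partition the edges at a site $g$ into *slots*, one for each element of each copy. All slots but one are *small*: they consist of two edges of the form $\{g,g+j\}$ with $1\le j\le\kappa$. The *large* slot contains all remaining edges at $g$. Every edge is in the large slot of at least one of its ends. Two sites at cyclic distance greater than $\kappa+1$ are joined by an edge that is large at both ends.

The family $\mathcal R$ of *rows* consists of the following subsets of $\mathcal E$:

- (R1) the empty set and the singletons;
- (R2) pairs of disjoint edges not both in $M$, and pairs of edges in a common slot;
- (R3) for each copy at each site and each $a\in\mathcal S$, the union of the slots labelled by $a$;
- (R4) inside $M$: the members of $\mathcal S$, the pairs of non-adjacent vertices of $\Delta$, and $\{i_1,i_2\}\cup W$.

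Each row has at most $n$ elements, and is either a matching or a set of edges through one site. Call a site *free for $a$* if it lies on at most one edge of the row $a$. At most one site is not free, and such a site lies on all edges of $a$. Put
$$\mathcal C=\{\alpha\in(-1,\infty)^{\mathcal E}:E_a(\alpha)=0\text{ for all }a\in\mathcal R\}.$$

A *column at $g$* is a vector $\alpha\in\mathbb R^{\mathcal E}$ obtained as follows. Pick one edge in each slot at $g$, and pick $s$ or $s^*$ for each copy at $g$. Give each picked edge the corresponding coordinate of the vector picked for its copy, and give all other edges the value zero. Let $\mathcal B$ be the set of all columns, at all sites.

We have $\mathcal B\subset\mathcal C$. Indeed, a row meets the support of a column at $g$ in at most one edge, unless it is a row (R3) at $g$, where Lemma 1 applies. The $\mathcal R\times\mathcal B$ matrices
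$$F(a,\alpha)=1+\alpha(a),\qquad H(a,\alpha)=1+\alpha^*(a)$$
are therefore entrywise reciprocal. They are positive because $|\alpha_v|,|\alpha^*_v|\le\varepsilon$.

**Lemma 2.** *For large $N$, the set $\mathcal C_0=\{\alpha\in\mathcal C:\alpha=s\text{ on }S\}$ is open and closed in $\mathcal C$. There are continuous maps $\sigma_0:\Delta\to\mathcal C_0$ and $\rho_0:\mathcal C_0\to\Delta$ with $\rho_0\circ\sigma_0$ the identity. All coordinates of $\sigma_0(\mu)$ and $\sigma_0(\mu)^*$ are at most $\varepsilon$ in modulus.*

**Proof.** The first claim holds because $s$ is an isolated solution of the equations in $\mathcal S$. For $\alpha\in\mathcal C_0$, the support of $\alpha$ in $W$ is a face of $\Delta$, by the pairs in (R4). It is non-empty, since otherwise the equation for $\{i_1,i_2\}\cup W$ would read $2xx^*=0$, where $x=s_{i_1}$. In barycentric coordinates, define $\rho_0(\alpha)_w=|\alpha_w|/\sum_{w'\in W}|\alpha_{w'}|$.

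For $\mu\in\Delta$ and $0\le\tau\le1$, let $\alpha$ equal $s$ on $S$, $-x\tau\mu$ on $W$, and zero outside $M$. All equations of $\mathcal C$ hold, except possibly the one for $a=\{i_1,i_2\}\cup W$. By (B.1), as $x\to0$,
$$-\frac{E_a(\alpha)}{2x^2}\longrightarrow 1-2\tau+\tau^2\sum_{w<w'}\mu_w\mu_{w'},$$
uniformly in $(\tau,\mu)$, together with the $\tau$-derivative. The limit equals $1$ at $\tau=0$, is at most $-1/2$ at $\tau=1$, and has derivative at most $-1$. So for large $N$ there is a unique zero $\tau(\mu)\in(0,1)$, and it depends continuously on $\mu$. This defines $\sigma_0(\mu)$. □

### Rigidity

**Lemma 3.** *Let $a\in\mathcal R$. Suppose that*
$$\xi_0+\sum_{v\in\mathcal E}(\xi_v\alpha_v+\eta_v\alpha_v^*)=0$$
*for every column whose support is disjoint from $a$. Then $\xi_0=0$, and $\xi_v=\eta_v=0$ for all $v\notin a$.*

**Proof.** Put $c_v=(\xi_v,\eta_v)$. At a free site every slot has an edge outside $a$, so there are columns at that site avoiding $a$. Let $v,w\notin a$ lie in the same slot at a free site, with label $i$. Compare two such columns that differ only by picking $v$ or $w$, first with $s$ and then with $s^*$. We find that $c_v-c_w$ is orthogonal to $(s_i,s_i^*)$ and to $(s_i^*,s_i)$. These vectors are independent, so $c_v=c_w$.

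Let $g,g'$ be free. Since $n>4\kappa+9$, there is a free site at distance greater than $\kappa+1$ from both, and joined to neither by an edge of $a$. Hence $c_v$ has a single value $(\xi,\eta)$ on all edges outside $a$ that are large at a free site.

Any other edge $v\notin a$ is large at the non-free site and small at its other end, which is free. The second edge of that small slot avoids the non-free site. It is thus outside $a$, and large at a free site. So $c_v=(\xi,\eta)$ for all $v\notin a$.

There are free sites with two copies and with three. Picking $s$ in all copies, or $s^*$ in all copies, gives for $j=2,3$
$$\xi_0+j\big(\xi s(S)+\eta s^*(S)\big)=0=\xi_0+j\big(\xi s^*(S)+\eta s(S)\big).$$
Property 3 of Lemma 1 yields $\xi_0=\xi=\eta=0$. □

Taking $a=\varnothing$ shows that $F$ and $H$ have rank $m$. Their row spaces are spanned by $1$ and the $\alpha_v$, and by $1$ and the $\alpha^*_v$, respectively. Both column spaces consist of the functions $a\mapsto\xi_0+\xi(a)$.

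Let $\mathcal N$ denote the space of matrices that are a function of the row plus a function of the column. For a positive matrix $P=P_1P_2$ of rank $m$, with inner dimension $m$, put
$$\mathcal T(P)=\{Y:\ P\circ Y=Q_1P_2+P_1Q_2\text{ for some }Q_1,Q_2\}.$$
This is the tangent space at $P$, in entrywise logarithmic coordinates, of the manifold of positive matrices of rank $m$. It contains $\mathcal N$.

Call $v$ a *partner* of $w$ if $\{v,w\}$ is a row (R2). If a site $g$ is not on $w$, all but at most three edges at $g$ are partners of $w$. In particular, every copy at $g$ has a slot consisting of partners of $w$.

**Lemma 4.** $\mathcal T(F)\cap\mathcal T(H)=\mathcal N$.

**Proof.** Let $Y$ be in the intersection. Subtracting a function of the column, assume that $Y(\varnothing,\cdot)=0$, and put $\theta_v(\alpha)=Y(\{v\},\alpha)$. In both $F$ and $H$, row $a$ equals the sum of the rows $\{v\}$, $v\in a$, minus $|a|-1$ times row $\varnothing$. Applied to $F\circ Y$ or $H\circ Y$, this relation must give an element of the row space. Thus, with coefficients depending on $a$,

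$$
\begin{aligned}
F(a,\alpha)Y(a,\alpha)-\sum_{v\in a}(1+\alpha_v)\theta_v(\alpha)&=\xi_0+\sum_{v}\xi_v\alpha_v,\\
H(a,\alpha)Y(a,\alpha)-\sum_{v\in a}(1+\alpha^*_v)\theta_v(\alpha)&=\eta_0+\sum_{v}\eta_v\alpha^*_v .
\end{aligned}\tag{B.3}
$$

The left sides agree on columns avoiding $a$. By Lemma 3, $\xi_0=\eta_0$ and $\xi_v=\eta_v=0$ for $v\notin a$. If the support of $\alpha$ meets $a$ exactly in $v$, put $t=1+\alpha_v\neq1$. Subtracting $t^2$ times the second equation from the first gives

$$\xi_0+\sum_{w\in a\setminus v}\theta_w(\alpha)=\frac{\xi_v+\eta_vt}{1+t}. \tag{B.4}$$

The right side is either injective or constant as a function of $t>0$.

*Step 1: for each $w$, $\theta_w$ is constant on the columns with $\alpha_w=0$.* Let $v$ be a partner of $w$. By (B.4) for $a=\{v,w\}$, on columns with $\alpha_v\ne0=\alpha_w$ the value of $\theta_w$ depends only on $\alpha_v$.

Let $g$ be a site not on $w$. Two columns at $g$ that agree on one copy agree on a picked partner of $w$, and so have the same $\theta_w$. For any two columns at $g$, a third agrees with one on the first copy and with the other on the second. Hence $\theta_w$ has a constant value $\gamma_g$ on the columns at $g$.

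If $v$ is a partner at $g$, these columns give $\alpha_v$ two different non-zero values. The right side of (B.4) is then constant. So $\theta_w(\alpha)=\gamma_g$ for every column, at any site, with $\alpha_v\ne0=\alpha_w$. The sites not on $w$ are connected by partners of $w$, so all the $\gamma_g$ coincide.

Finally, a column at an end of $w$ with $\alpha_w=0$ picks another edge of the slot of $w$. That edge is a partner whose other end is not on $w$. This completes Step 1.

*Step 2: $Y\in\mathcal N$.* Subtract a constant from each singleton row, so that $\theta_w(\alpha)=0$ whenever $\alpha_w=0$. By (B.3), every other row $a$ of $Y$ is then constant on the columns avoiding $a$. Subtract this constant too. For the new $Y$, equations (B.3) and (B.4) hold with $\xi_0=\eta_0=0$.

Every $v\in a$ has a free end. The columns at that end which pick $v$ meet $a$ only in $v$, and give two values of $t$. So (B.4) yields $\xi_v=\eta_v=0$, and the right sides of (B.3) vanish.

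Fix $\alpha\in\mathcal B$ and put $\dot\alpha_v=(1+\alpha_v)\theta_v(\alpha)$. This vector is supported on the support of $\alpha$. By (B.3), the derivative of $E_a$ at $\alpha$ in the direction $\dot\alpha$ is
$$H(a,\alpha)\sum_{v\in a}(1+\alpha_v)\theta_v(\alpha)-F(a,\alpha)\sum_{v\in a}(1+\alpha_v^*)\theta_v(\alpha)=0.$$
The rows (R3) and property 1 of Lemma 1 give $\dot\alpha=0$. Hence all $\theta_v$ vanish, and $Y=0$ by (B.3). □

For $\alpha\in\mathcal B$, let $\mathcal M_\alpha$ be the space of functions on $\mathcal R$ of the form
$$f(a)=\frac{\xi_0+\xi(a)}{F(a,\alpha)}+\frac{\eta_0+\eta(a)}{H(a,\alpha)}.$$
It contains the constants.

**Lemma 5.** *A function belonging to $\mathcal M_\alpha$ for all $\alpha\in\mathcal B$ is constant.*

**Proof.** Assume $f(\varnothing)=0$. For each row $a$, a column avoiding $a$ shows that $f(a)=\sum_{v\in a}f(\{v\})$.

Fix $w$. At a site not on $w$, choose a column and partners $v,v'$ of $w$, in different copies, with $\alpha_v>0>\alpha_{v'}$. Represent $f$ in $\mathcal M_\alpha$. The three differences
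$$f(\{w\})-f(\varnothing),\qquad f(\{v,w\})-f(\{v\}),\qquad f(\{v',w\})-f(\{v'\})$$
all equal $f(\{w\})$. They also equal $\xi_w/t+\eta_wt$ for $t=1$, $1+\alpha_v$ and $1+\alpha_{v'}$, respectively. So $\eta_wt^2-f(\{w\})t+\xi_w$ has three distinct roots, and $f(\{w\})=0$. □

We now define four matrices of rank $m$ on $\mathcal R^2\times\mathcal B^2$. For $y=0,1$, put
$$F_y\big((a_0,a_1),(\alpha^0,\alpha^1)\big)=F(a_y,\alpha^y),\qquad H_y=1/F_y\ \text{ entrywise}.$$

**Lemma 6.** *Let $F'_0,H'_0,F'_1,H'_1$ be positive matrices of rank at most $m$, sufficiently close to $F_0,H_0,F_1,H_1$, with*
$$\log(F_0'\circ H_0')-\log(F_1'\circ H_1')\in\mathcal N. \tag{B.5}$$
*Then each of them is obtained from the corresponding unprimed matrix by rescaling rows and columns.*

**Proof.** The matrices have rank exactly $m$. Modulo $\mathcal N$, their logarithms range over four manifolds. It suffices to show that the left side of (B.5), taken modulo $\mathcal N$, has injective differential on the product of these manifolds, since it is then locally injective. So let $Y_y\in\mathcal T(F_y)$ and $Y'_y\in\mathcal T(H_y)$ satisfy
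$$Y:=Y_0+Y_0'=Y_1+Y_1',$$
where an element of $\mathcal N$ has been absorbed in $Y_1$. We must show that all four matrices lie in $\mathcal N$.

Write $Y_{\alpha\beta}$ for the column $(\alpha,\beta)$ of $Y$. By the definition of $\mathcal T$, the difference $Y_{\alpha\beta}-Y_{\alpha\beta'}$ is a function of $a_0$ alone, belonging to $\mathcal M_\alpha$. Likewise, $Y_{\alpha\beta}-Y_{\alpha'\beta}$ is a function of $a_1$ alone, belonging to $\mathcal M_\beta$. The mixed difference
$$Y_{\alpha\beta}-Y_{\alpha\beta'}-Y_{\alpha'\beta}+Y_{\alpha'\beta'}$$
is therefore a function of $a_0$ alone and of $a_1$ alone, so it is constant. Thus $Y_{\alpha\beta}-Y_{\alpha\beta'}$ lies in $\mathcal M_{\alpha'}$ for every $\alpha'$, and is constant by Lemma 5. The same holds for the other difference, and $Y\in\mathcal N$.

It follows that $Y_y\in\mathcal T(F_y)\cap\mathcal T(H_y)$. Select one row for each value of $a_y$ and one column for each value of $\alpha^y$. By Lemma 4, the selected submatrix of $Y_y$ is in $\mathcal N$. So the $2\times2$ contrasts of $Y_y$ vanish whenever the two rows differ in $a_y$ and the two columns differ in $\alpha^y$. All other contrasts are sums of these. Hence $Y_y$ and $Y_y'$ lie in $\mathcal N$. □

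## Appendix C

### Proof of Theorem 4.1

Put $L=\max(|\mathcal R|^2,|\mathcal B|^2)$. Label some levels of $A$ by $\mathcal R^2$. Label some levels of $B$ by $\mathcal B^2$, and $h$ further levels by $1,\dots,h$. Let $Z_1,Z_2$ be the sets of inner vertices of the two paths from $A$ to $B$ in $Z$.

*The map $\rho$.* Fix a reference level $x_v^\circ$ for every vertex. For $p\in\mathbf P(G)$ and two levels $y=0,1$ of $U$, consider the conditional distribution of $T$ given $U=y$, with the rest of $\mathrm{pa}_D(T)$ at the reference levels. Evaluate it at the reference levels on $T\setminus Z$, and call the result $q_y(i,j,x_{Z_1},x_{Z_2})$. Here $i$ and $j$ are labelled levels of $A$ and $B$. Define

$$F^p_y(i,j)=\frac{\sum_{x_{Z_1}}q_y(i,j,x_{Z_1},x^\circ_{Z_2})}{q_y(i,j,x^\circ_{Z_1},x^\circ_{Z_2})},\qquad
H^p_y(i,j)=\frac{\sum_{x_{Z_2}}q_y(i,j,x^\circ_{Z_1},x_{Z_2})}{q_y(i,j,x^\circ_{Z_1},x^\circ_{Z_2})}.$$

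Since $Z$ is chordless, (a) says that $q_y$ is a product of positive matrices attached to the edges of $Z$. The denominator thus has rank one. Up to rescaling rows and columns, $F^p_y$ and $H^p_y$ are the matrix products along the two paths, so they have rank at most $m$. Moreover, $F_y^p\circ H_y^p$ is a rescaling of $\sum_{x_{Z_1},x_{Z_2}}q_y$, which does not depend on $y$ by (b). Hence (B.5) holds for these matrices.

Rescale each of the four matrices so that its row $(\varnothing,\varnothing)$ consists of ones, and so that one fixed column of $\mathcal B^2$ equals the corresponding column of $F_y$ or $H_y$. The rescaled matrices are uniquely determined and continuous in $p$. They satisfy

$$F_0^p\circ H_0^p=F_1^p\circ H_1^p, \tag{C.1}$$

because an element of $\mathcal N$ that vanishes on a row and on a column is zero.

Let $\Omega$ be the set of $p$ for which the four matrices equal $F_0,H_0,F_1,H_1$ on $\mathcal R^2\times\mathcal B^2$. It is closed in $\mathbf P(G)$, and it is open by Lemma 6.

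Let $p\in\Omega$ and $1\le j\le h$. Since $F_y$ and $H_y$ already have rank $m$, the columns $j$ of $F^p_y$ and $H_y^p$ lie in their column spaces. These columns therefore have the form $1+\beta^y(a_y)$ and $1+\gamma^y(a_y)$, with $\beta^y,\gamma^y\in(-1,\infty)^{\mathcal E}$. Setting $a_1=\varnothing$ in (C.1) gives
$$(1+\beta^0(a))(1+\gamma^0(a))=1\qquad\text{for all }a\in\mathcal R .$$
The singletons give $\gamma^0=(\beta^0)^*$, so $\beta^0\in\mathcal C$. Denote this vector by $\beta_j(p)$. It is continuous in $p$.

By Lemma 2, the set $\Omega'$ of those $p\in\Omega$ with all $\beta_j(p)\in\mathcal C_0$ is open and closed in $\mathbf P(G)$. Define $\rho(p)=(\rho_0(\beta_j(p)))_{j\le h}$ on $\Omega'$, and let $\rho$ be constant outside $\Omega'$. This map is continuous.

*The map $\sigma$.* Let $\mu=(\mu_1,\dots,\mu_h)\in\Delta^h$ and $y\in\{0,1\}$. Assign a row $a$ to each level of $A$: it is $a_y$ for the level $(a_0,a_1)$, and $\varnothing$ for unlabelled levels. Assign a vector $\alpha\in\mathcal C$ to each level of $B$: it is $\alpha^y$ for the level $(\alpha^0,\alpha^1)$, $\sigma_0(\mu_j)$ for the level $j$, and zero for unlabelled levels. Treat any further level of $U$ like $y=0$.

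The matrices $\widetilde F_y=(1+\alpha(a))$ and $\widetilde H_y=(1+\alpha^*(a))$ are entrywise reciprocal. Using the $m$ inner indices $\{0\}\cup\mathcal E$, write $\widetilde F_y=P_1P_2$, where
$$P_1(a,0)=1-2\varepsilon|a|,\quad P_1(a,v)=\mathbf 1[v\in a],\qquad P_2(0,\alpha)=1,\quad P_2(v,\alpha)=2\varepsilon+\alpha_v .$$
The matrix $P_1$ is nonnegative with a positive first column, and the entries of $P_2$ lie in $[\varepsilon,1]$. Let $K=I+\delta\mathbf 1\mathbf 1^{\top}$ and $\ell=|Z_1|$. For a small $\delta>0$, independent of $\mu$,
$$\widetilde F_y=(P_1K)\,K^{\ell-1}\,(K^{-\ell}P_2)$$
is a product of $\ell+1$ strictly positive matrices. Attach them, in order, to the edges of the first path. Treat $\widetilde H_y$ and the second path in the same way.

The product of the entries attached to the edges of $Z$, divided by $d_Ad_B$, is a strictly positive distribution on $Z$. Its marginal on $\{A,B\}$ is uniform for every $y$. Let the variables outside $Z$ be independent and uniform, and let this be the conditional distribution of $Z$ given them, with $y$ the level of $U$.

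The resulting distribution $\sigma(\mu)$ satisfies (C1), (a) and (b), and is continuous in $\mu$. Its four rescaled matrices are $\widetilde F_y$ and $\widetilde H_y$, restricted to the labelled levels. Hence $\sigma(\mu)\in\Omega'$ and $\beta_j(\sigma(\mu))=\sigma_0(\mu_j)$, so that $\rho(\sigma(\mu))=\mu$. □

### Proof of Theorem 4.2

(i) The chordal case follows from Theorem 3.1. Otherwise, take a chordless cycle $Z$ of length at least four, and let $U$ point to all its vertices except two non-adjacent ones. Then apply Theorem 4.1.

(ii) Theorem 4.1 applies to $G_5$. A component violating both conditions of Theorem 3.1 is non-chordal and has a parent. With at most five vertices, the graph must then be a cycle $A-C-B-D-A$ together with one parent $U$. Condition (ii) of that theorem fails only if $U$ has one child or two opposite children. It remains to treat $\mathrm{ch}(U)=\{C\}$.

In that case, put
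$$w=\frac{p_y(x_A,x_B,x_C,x_D)}{p_y(x_A,x_B,x_C,x_D^\circ)}.$$
By (a), $w$ is a function of $(x_A,x_D)$ times a function of $(x_B,x_D)$. It is therefore also a ratio of marginal probabilities on $\{A,B,D\}$, and does not depend on $y$ by (b). The homotopy $p_y^t\propto p_y\,w^{-t}$, $0\le t\le1$, thus stays in $\mathbf P_T$. At $t=1$, the variable $D$ is uniform and independent of the others, and the remaining family belongs to the model of the path $A-C-B$. That model is contractible by Theorem 3.1, and so is $\mathbf P_T$. □

### Proof of Theorem 4.3

Milnor [10] proved that the zero set in $\mathbb R^r$ of polynomials of degree at most two has at most $2\cdot3^{r-1}$ connected components. Conditional independences are quadratic equations in the $\nu$ cell probabilities $p_i$. Add the equation $\sum p_i=1$, and new variables $z_i$ with $p_iz_i=1$. The model is homeomorphic to the part of this zero set where all $p_i>0$, which is a union of components. Taking $r=2\nu$ gives the upper bound.

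For the lower bound, apply Theorem 4.1 to $G_5$, with two points for $\Delta$. Fix a power of two $m\ge m_0$, and increase $L$ to a power of two. Take $d_U=2$ and $d_A=L$, and let $d_B\ge2L$ be any power of two. Then $\nu=2m^2Ld_B$, and there are at least $2^{d_B-L}\ge2^{\nu/(4m^2L)}$ components.

Replace each vertex $v$ of the cycle by a complete set of $\log_2d_v$ binary vertices, with the adjacencies and the parent of $v$. Conditions (a) and (b) are unchanged, and so is the model. As $d_B$ varies, the number of binary variables takes all sufficiently large values. □

## References

[1] Andersson, S.A., Madigan, D. and Perlman, M.D. (2001). Alternative Markov properties for chain graphs. *Scand. J. Stat.* **28** 33–85.

[2] Asmussen, S. and Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika* **70** 567–578.

[3] Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Chichester: Wiley.

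[4] Bergsma, W.P. and Rudas, T. (2002). Marginal models for categorical data. *Ann. Statist.* **30** 140–159.

[5] Boege, T., Kahle, T., Kretschmer, A. and Röttger, F. (2021). The geometry of Gaussian double Markovian distributions. arXiv:2107.00134.

[6] Cueto, M.A., Morton, J. and Sturmfels, B. (2010). Geometry of the restricted Boltzmann machine. *Contemp. Math.* **516** 135–153.

[7] Drton, M. (2009). Discrete chain graph models. *Bernoulli* **15** 736–753.

[8] Krone, R. and Kubjas, K. (2019). Uniqueness of nonnegative matrix factorizations by rigidity theory. arXiv:1902.02868.

[9] Lauritzen, S.L. (1996). *Graphical Models*. New York: Oxford Univ. Press.

[10] Milnor, J. (1964). On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.* **15** 275–280.

[11] Mnëv, N.E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar* 527–543. Berlin: Springer.

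[12] Mond, D., Smith, J. and van Straten, D. (2003). Stochastic factorizations, sandwiched simplices and the topology of the space of explanations. *Proc. R. Soc. Lond. A* **459** 2821–2845.

[13] Nicolussi, F. and Colombi, R. (2017). Type II chain graph models for categorical data: A smooth subclass. *Bernoulli* **23** 863–883.

[14] Rudas, T., Bergsma, W.P. and Németh, R. (2010). Marginal log-linear parameterization of conditional independence models. *Biometrika* **97** 1006–1012.

[15] Shitov, Y. (2016). A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068.
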